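# Small twin-prime scores from pairs of modular-inverse graphs: beyond the cube root

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissblat recently showed that a graph neural network trained to recognize twin primes from modular-inverse graphs applies a threshold to one score, $D(n)=2-\varphi(n)/n-\varphi(n+2)/(n+2)$. This work asks how small that score can be proved to become. For $1/2<\beta<1$, the inequality $D(n)<n^{-\beta}$ has infinitely many solutions exactly when the twin prime conjecture holds. We prove unconditionally that it has $\gg x/\log^2x$ solutions in $(x,2x]$ for every
$$\beta<\frac1{1+e^{2/3}}=0.33924\ldots$$
In particular, $n(n+2)$ is infinitely often free of prime factors below $n^{0.339}$. This passes both the cube root and the exponent $5/16$ at which the lower-bound linear sieve stops with the best known level of distribution. We also obtain every $\beta<5/16$ with $n$ composite. Consequently, a classifier with a small threshold $T$ makes a false-positive error below $T^{-16/5-\varepsilon}$.

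**Keywords:** twin primes; modular-inverse graphs; least prime factor; linear sieve; vector sieve; level of distribution.

2020 Mathematics Subject Classification. Primary: 11N36; Secondary: 11N25, 68T07.

# 1 Introduction

The twin prime conjecture is usually approached by weakening one of its requirements. Chen [1] allowed one member of the pair to have two prime factors, while the work on bounded gaps, such as [2], allows a larger difference. Another possibility is to keep the difference two and require only that all prime factors of both members be large.

This last approximation arises naturally in graph learning. Weissblat [3] represents a pair $(n,n+2)$ by two modular-inverse graphs and proves that the output of a Siamese Graph Isomorphism Network (SiameseGIN) with tied weights is an affine function of $D(n)$, the sum of their isolated-vertex proportions. The trained network accepts a pair when $D(n)$ is small. That paper bounds the scores of non-twin pairs from below and deduces perfect separation on bounded ranges.

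In this work, we study the opposite direction: which small scores are actually attained? Up to constant factors, $D(n)<n^{-\beta}$ means that all prime factors of $n(n+2)$ exceed $n^\beta$. Goldston, Graham, Pintz and Yıldırım [4] obtain the exponent $1/10$ with both members having at most two prime factors. Friedlander and Iwaniec [5, Ch. 25] obtain $3/11$ with one member prime in addition.

The lower-bound linear sieve converts a level of distribution $x^\theta$ into any exponent below $\theta/2$. Thus the level $x^{4/7}$ of Bombieri, Friedlander and Iwaniec [6] gives $2/7$. For suitably factorable weights, Maynard [7] and Pascadi [8] raised the level to $x^{3/5}$ and $x^{5/8}$, and Yang [9] gives recent applications to convolutions. Even the level $x^{5/8}$ yields only $5/16$ by this route. We know of no earlier result beyond that exponent.

Our main argument uses only an upper-bound sieve, together with several existing ideas:

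- The starting inequality is a case of the vector sieve of Brüdern and Fouvry [10], and may be read as a symmetric form of Chen's switching principle.
- We correlate two long sieve weights by splitting one according to the least prime factor. Polymath [2] does this under the generalized Elliott–Halberstam conjecture.
- We replace that conjecture by Pascadi's convolution estimate. This is possible because the least prime factors that occur stay below $x^{2/5}$.

There are three contributions. First, Theorem 1 reaches every exponent below $0.33924\ldots$, with an explicit lower bound of the expected order. Second, Theorem 2 reaches every exponent below $5/16$ with non-twin pairs. Third, Corollary 1 bounds the range over which any threshold on $D$ can remain correct.

# 2 Theoretical Analysis

We first fix notation and quote the required sieve estimates. We then state the problem, establish four lemmas, and deduce the two theorems.

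## 2.1 Definitions

The modular-inverse graph $G_n$ has vertices $0,\dots,n-1$, with $a$ joined to $b$ when $ab\equiv1\pmod n$, loops included. Its proportion of isolated vertices and the score of a pair are
$$\rho(n)=1-\frac{\varphi(n)}n,\qquad D(n)=\rho(n)+\rho(n+2).$$
As in [3], an integer $n\ge2$ is *positive* if $n$ and $n+2$ are prime, and *negative* otherwise.

Write $P^-(n)$ for the least prime factor, with $P^-(1)=\infty$. Write $n\sim x$ for $x<n\le2x$, $*$ for Dirichlet convolution, and $\tau$ for the divisor function. Counting the non-invertible residues gives
$$\frac1{P^-(n)}\le\rho(n)\le\sum_{p\mid n}\frac1p .$$
Hence
$$D(n)>(n+2)^{-1/2}\quad\text{for negative }n. \tag{1}$$
Also, for fixed $\beta>1/4$, large $x$ and $n\sim x$,
$$P^-(n(n+2))\ge x^\beta\quad\Longrightarrow\quad D(n)\le6x^{-\beta}. \tag{2}$$

The proofs use two fixed parameters, $0<\sigma<1/100$ and $0<\eta<\sigma/40$. Set
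$$y=x^\eta,\qquad s=\frac{\sigma}{20\eta},\qquad K=2^{2/\eta},\qquad \kappa=K^2\eta^{-3}s^{-s/2}.$$
Then $y^s=x^{\sigma/20}$, and $\kappa\to0$ as $\eta\to0$ with $\sigma$ fixed. We always take $x$ large in terms of all fixed parameters. Implied constants in the proofs are absolute unless a subscript is shown.

Let $u(n)$ be the indicator of $P^-(n)\ge y$, and put
$$V=\prod_{p<y}\Big(1-\frac1p\Big)\ll\frac1{\eta\log x},\qquad \mathfrak S=2\prod_{p>2}\frac{p(p-2)}{(p-1)^2}.$$
Up to factors $1+O(1/y)$,
$$\prod_{2<p<y}\Big(1-\frac1{p-1}\Big)=\mathfrak SV,\qquad \frac12\prod_{2<p<y}\Big(1-\frac2p\Big)=\mathfrak SV^2. \tag{3}$$
Throughout, $h\in\{2,-2\}$. For finitely supported $f$ and odd $q$, define
$$\Delta(f;q)=\sum_{n\equiv-h\ (\mathrm{mod}\ q)}f(n)-\frac1{\varphi(q)}\sum_{(n,q)=1}f(n).$$

## 2.2 Known Sieve Estimates

**Fact A** (Pascadi [8, Prop. 4.4], restated in [9, Lemma 3.2]).
Let $A,\varepsilon>0$ and $M,N,Q_1,Q_2,Q_3\gg1$. Suppose that $MN\asymp x$, $N>x^\varepsilon$, and
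$$Q_1\le Nx^{-\varepsilon},\qquad N^2Q_2Q_3^2\le x^{1-15\varepsilon},\qquad N^2Q_2^5Q_3^2\le x^{2-40\varepsilon}.$$
Let $\alpha$ be the indicator of the primes in a subinterval of $(N,2N]$. Let $\alpha'$ be supported on $m\sim M$ and each $\gamma_i$ on odd $q\sim Q_i$, all bounded by $1$ in absolute value. Then
$$\sum_q(\gamma_1*\gamma_2*\gamma_3)(q)\,\Delta(\alpha*\alpha';q)\ll_{A,\varepsilon}\frac{x}{\log^Ax}.$$

The original statement allows any bounded $\alpha$ that satisfies the Siegel–Walfisz condition and is supported on $P^-(n)\ge x^{1/(\log\log x)^3}$. We need only the case above.

**Fact B** (Fundamental Lemma [11, Ch. 19]).
Let $P$ be a product of distinct primes below $y$. There are weights $\xi^\pm$, with $|\xi^\pm|\le1$ and supported on divisors $\ell\le y^s$ of $P$, such that
$$(1*\xi^-)(n)\le 1_{(n,P)=1}\le(1*\xi^+)(n).$$
For every multiplicative $g$ with $0\le g(p)\le\min(2/p,2/3)$, they satisfy
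$$\sum_\ell\xi^\pm_\ell\,g(\ell)=\big(1+O(s^{-s/2})\big)\prod_{p\mid P}(1-g(p)).$$

**Fact C** (Linear Sieve [5, Chs. 11–12], combined with Mertens' theorem).
Let $z>y$ and $Q=z^v$ be fixed powers of $x$, with $2\le v\le3$. For $d=p_1\cdots p_k$ with $z>p_1>\dots>p_k\ge y$, put $\lambda_d^+=(-1)^k$ if
$$p_1\cdots p_{j-1}p_j^3<Q$$
for every odd $j\le k$. Define $\lambda_d^-$ in the same way using even $j$. All other weights are zero.

Then $1*\lambda^-$ and $1*\lambda^+$ are lower and upper bounds for the indicator of having no prime factor in $[y,z)$. Moreover,
$$V\sum_d\frac{\lambda_d^+}d\le\frac{2+o(1)}{\log Q},\qquad V\sum_d\frac{\lambda_d^-}d\ge\frac{2\log(v-1)-o(1)}{\log Q}.$$

**Fact D** (a case of the Bombieri–Vinogradov theorem for sifted integers [12]).
$$\sum_{q\le x^{1/3},\ q\text{ odd}}\big|\Delta(u1_{(x,2x]};q)\big|\ll_\eta\frac x{\log^3x}.$$

## 2.3 The Small-Score Problem

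**Problem 1** (Small Scores).
For which $\beta$ does $D(n)<n^{-\beta}$ have infinitely many solutions? For which $\beta$ does it have infinitely many negative solutions?

Positive $n$ satisfy $D(n)<2/n$. By (1), the first question for any $1/2<\beta<1$ is therefore the twin prime conjecture. The second question measures how closely a non-twin pair can imitate a twin pair. Sections 2.5 and 2.6 treat the two questions in turn.

## 2.4 Factorization and Correlation of Sieve Weights

We need two further definitions.

An integer $d$ is *$N$-admissible* if $d=d_1d_2d_3$ with
$$d_1\le Nx^{-\sigma\eta},\qquad N^2d_2d_3^2\le x^{1-\sigma/5},\qquad N^2d_2^5d_3^2\le x^{2-\sigma/5}. \tag{4}$$

A function supported on the integers $n\le2x$ with $u(n)=1$ is *regular* if its value at $p_1\cdots p_k$, where $p_1>\dots>p_k\ge y$, is determined by $k$ and the truth values of $O_\eta(1)$ inequalities. Each inequality must compare a nonconstant monomial $p_1^{a_1}\cdots p_k^{a_k}$, where $a_i\in\{0,1,2,3\}$, with a number independent of the $p_i$.

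In Lemmas 3 and 4, $\lambda$ is regular, satisfies $|\lambda|\le1$, and is supported on squarefree $d\le x^{5/8}$. We write
$$w=u\cdot(1*\lambda),\qquad L=\sum_d\frac{\lambda_d}d.$$
An integer up to $3x$ has at most $2/\eta$ prime factors that are at least $y$. This and Mertens' theorem give
$$|(1*\lambda)(n)|\le K\quad(n\le3x),\qquad \sum_d\frac{|\lambda_d|}d\ll\frac1\eta. \tag{5}$$
We call $f$ *compatible* with $\lambda$ if it is regular, supported in $(x,2x]$, bounded by $K$ in absolute value, and $d$ is $P^-(n)$-admissible whenever $f(n)\lambda_d\ne0$.

**Lemma 1** (Two Groups).
Let $A,B\ge0$. Suppose that positive numbers $t_1,\dots,t_k$ satisfy $t_1+\dots+t_{j-1}+2t_j\le A+B$ for all $j$. Then they can be divided into two groups with sums at most $A$ and $B$.

**Lemma 2** (Three Groups).
Let $0\le\nu\le2/5$. Suppose that $t_1\ge\dots\ge t_k>0$ satisfy $t_1+\dots+t_{j-1}+3t_j\le3/5$ for all odd $j$. Then they can be divided into three groups whose sums $a,b,c$ satisfy
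$$a\le\nu,\qquad 2\nu+b+2c\le1,\qquad 2\nu+5b+2c\le2.$$

**Lemma 3** (Equidistribution).
Let $f$ be compatible with $\lambda$, and take $\xi^+$ from Fact B with $P$ the product of the odd primes below $y$. Then
$$\sum_{\ell,d}\xi^+_\ell\lambda_d\,\Delta(f;\ell d)\ll_{\sigma,\eta}\frac x{\log^3x}.$$

**Lemma 4** (Correlation).
We have
$$\sum_{n\sim x}w(n)=VLx+O\Big(\frac{\kappa x}{\log x}\Big). \tag{6}$$
If $f=u$, or if $f$ is compatible with $\lambda$, then
$$\sum_{n\sim x}f(n)w(n+h)=\mathfrak SVL\sum_{n\sim x}f(n)+O\Big(\frac{\kappa x}{\log^2x}\Big). \tag{7}$$

Lemma 1 is the observation behind Iwaniec's well-factorable weights [5, Ch. 12]. Factorizations of the type in Lemma 2 are due to Maynard [7, Prop. 9.1] at level $7/12$ and Pascadi [8, Sec. 5] at level $3/5$. We include short proofs of the forms needed here.

**Proof of Lemma 1.** Place the numbers in order. Just before $t_j$ is placed, the total free capacity is at least $2t_j$, so one group has room for it. ∎

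**Proof of Lemma 2.** We maintain the conditions
$$a\le\nu,\qquad b\le\tfrac4{15},\qquad c\le\tfrac25-\nu,\qquad b+c\le\tfrac35-\nu. \tag{8}$$
These suffice, since they give
$$2\nu+b+2c=(\nu+b+c)+(\nu+c)\le1,\qquad 2\nu+5b+2c=3b+2(\nu+b+c)\le2.$$

Write $S_j=t_1+\dots+t_j$. The hypothesis gives $t_1\le1/5$ and $S_j+t_j\le3/5$ for every $j$. Suppose that $t_1,\dots,t_{j-1}$ have been placed and that $t_j$ does not fit into the first group. Then
$$b+c+t_j=S_j-a<S_j+t_j-\nu\le\tfrac35-\nu.$$
So the last condition in (8) is preserved as long as we use the first group whenever it has room.

Let $m$ be the largest even index with $t_m>1/15$, or $m=0$ if there is none.

*Indices up to $m$.* Suppose $m\ge2$. For odd $j<m$, monotonicity gives
$$2(t_1+t_3+\dots+t_{j-2})+4t_j\le t_1+S_{j-1}+3t_j\le\tfrac45.$$
By Lemma 1, we can divide $t_1,t_3,\dots,t_{m-1}$ between the first and third groups with $a\le\nu$ and $c\le2/5-\nu$. Put $t_2,t_4,\dots,t_{m-2}$ into the second group. Then
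$$b\le\tfrac12S_{m-2}\le\tfrac12\big(\tfrac35-3t_{m-1}\big)<\tfrac15,$$
so (8) holds. Put $t_m$ into the first group if possible, and into the second otherwise. In the latter case $b\le S_m/2\le(3/5-t_m)/2<4/15$, so (8) still holds.

*Indices beyond $m$.* For $j>m$ we have $S_{j-1}+3t_j\le2/3$. For odd $j$ this follows from the hypothesis, and for even $j$ from $S_j+t_j\le3/5$ and $t_j\le1/15$. The first three capacities in (8) sum to $2/3$, so some group has room for $t_j$. Place the remaining numbers in order, preferring the first group. ∎

**Proof of Lemma 3.** Put $\delta=(\log x)^{-10}$ and divide $[y,\infty)$ into *cells* $[y(1+\delta)^i,y(1+\delta)^{i+1})$. A *box* is the set of products of one prime from each of $k$ specified distinct cells, where $k=0$ gives $\{1\}$. At most $(\log x)^{O(1/\eta)}$ boxes meet $[1,2x]$. Within such a box, any two elements differ by a factor less than $2$.

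Let $\mathcal E$ consist of the integers $m\le2x$ with $u(m)=1$ that lie in no box, or in a box on which $f$ or $\lambda$ is not constant. If $m\in\mathcal E$, there are two possibilities. Either two of its prime factors, counted with multiplicity, share a cell, or one of the defining monomials is within a factor $1+O_\eta(\delta)$ of its comparison value.

In each case, fixing all but one suitable prime factor confines that factor to an interval whose endpoints have ratio $1+O_\eta(\delta)$. The integers $\ge y$ in such an interval have reciprocal sum $O_\eta(\delta)$. Since $\sum_{y\le p\le2x}1/p\ll_\eta1$, we obtain
$$\sum_{m\in\mathcal E}\frac1m\ll_\eta\delta,\qquad\text{and hence}\qquad|\mathcal E|\ll_\eta\delta x.$$

The product $\ell d$ determines $\ell$ and $d$. By Cauchy–Schwarz, the terms with $n\in\mathcal E$ therefore contribute
$$\ll_\eta\sum_{n\in\mathcal E,\ n\sim x}\big(\tau(n+h)+\log x\big)\ll_\eta\delta^{1/2}x(\log x)^{3/2}.$$
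The terms with $d\in\mathcal E$ contribute
$$\ll_\eta\sum_{\ell\le y^s}\sum_{d\in\mathcal E}\frac{x}{\varphi(\ell)\varphi(d)}\ll_\eta\delta x\log x.$$
Both contributions are acceptable.

It remains to save an arbitrary power of $\log x$ when $f$ and $\lambda$ are replaced by the indicators of boxes $\mathcal N$ and $\mathcal D$ contained in their supports. Choose $n_0\in\mathcal N$ and an element of $\mathcal D$. Factor the latter as $d_1d_2d_3$ according to (4), with $N=P^-(n_0)$.

We have $1_{\mathcal N}=\alpha*\alpha'$, where $\alpha$ is the indicator of the primes in the cell of $P^-(n_0)$, and $\alpha'$ is the indicator of the box formed by the other cells. Similarly, $1_{\mathcal D}=\gamma_1*\gamma_2*\gamma_3$, where $\gamma_i$ is the indicator of the box containing $d_i$.

Replace $\gamma_3$ by $\gamma_3*\xi^+$. This sequence is still bounded by $1$ and is supported on odd integers up to $2d_3x^{\sigma/20}$. Now split all five variables into dyadic ranges. By (4), their sizes satisfy $MN\asymp x$, $N\gg x^\eta$, and
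$$Q_1\ll Nx^{-\sigma\eta},\qquad N^2Q_2Q_3^2\ll x^{1-\sigma/10},\qquad N^2Q_2^5Q_3^2\ll x^{2-\sigma/10}.$$
Fact A applies with $\varepsilon=\sigma\eta/2$. Taking $A$ large in terms of $\eta$ and summing over the boxes and dyadic ranges proves the lemma. ∎

**Proof of Lemma 4.** Part 1 proves (6) and the case $f=u$ of (7). Part 2 treats compatible $f$.

**Part 1.** Let $\lambda_d\ne0$, so that $d$ has no prime factor below $y$. We apply Fact B to the values of $m$ and of $m(dm-h)$. The second polynomial has one root modulo $2$ and two roots modulo each odd prime below $y$. Using (3), we get
$$\sum_{n\sim x,\ d\mid n}u(n)=\big(1+O(s^{-s/2})\big)\frac{Vx}d+O(y^s),$$
$$\sum_{n\sim x,\ d\mid n+h}u(n)u(n+h)=\big(1+O(s^{-s/2})\big)\frac{\mathfrak SV^2x}d+O(y^{2s}).$$
Multiply by $\lambda_d$ and sum over $d\le x^{5/8}$, using (5). The first formula gives (6). Its case $d=1$ evaluates $\sum_{n\sim x}u(n)$, and the second formula then gives (7) for $f=u$.

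**Part 2.** Take $\xi^\pm$ for the odd primes below $y$. If $u(n)=1$, then $n+h$ is odd, so
$$(1*\xi^-)(n+h)\le u(n+h)\le(1*\xi^+)(n+h).$$
On the left of (7), replace the factor $u(n+h)$ by $(1*\xi^+)(n+h)$. By (5) and Fact D, the error is at most
$$K^2\sum_{n\sim x}u(n)\,\big(1*(\xi^+-\xi^-)\big)(n+h)=K^2\sum_\ell\frac{\xi_\ell^+-\xi_\ell^-}{\varphi(\ell)}\sum_{n\sim x}u(n)+O_\eta\Big(\frac x{\log^3x}\Big).$$
By Fact B, this is $\ll K^2s^{-s/2}V^2x\ll\kappa x/\log^2x$.

Expanding both divisor sums and applying Lemma 3, the modified sum equals
$$\sum_\ell\frac{\xi_\ell^+}{\varphi(\ell)}\sum_d\frac{\lambda_d}{\varphi(d)}\sum_{(n,d)=1}f(n)+O_{\sigma,\eta}\Big(\frac x{\log^3x}\Big).$$
Each $d$ has $O_\eta(1)$ prime factors, all at least $y$. Dropping the condition $(n,d)=1$ and replacing $\varphi(d)$ by $d$ therefore costs $O_\eta(xy^{-1}\log x)$.

By Fact B and (3), the sum over $\ell$ is $(1+O(s^{-s/2}))\mathfrak SV$. Since $L\ll1/\eta$ and $\sum|f(n)|\ll KVx$, formula (7) follows. ∎

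## 2.5 Scores Below the Cube Root

We now address the first question of Problem 1. Put $\beta_0=1/(1+e^{2/3})=0.33924\ldots$

**Theorem 1.** Let $1/3\le\beta<\beta_0$ and
$$C(\beta)=\frac{20}3\Big(\log\frac{1-\beta}\beta-\frac23\Big)>0.$$
As $x\to\infty$,
$$\#\{n\sim x:P^-(n(n+2))\ge x^\beta\}\ge\big(C(\beta)-o(1)\big)\frac{\mathfrak Sx}{\log^2x}.$$
The same lower bound holds for $\#\{n\sim x:D(n)<n^{-\beta}\}$. At the cube root, the constant is $C(1/3)=0.1765\ldots$

**Proof of Theorem 1.** Part 1 constructs a majorant and shows that (7) applies to it. Part 2 combines three correlations.

**Part 1.** Let $R$ be the indicator of $P^-(n)\ge x^\beta$. Take $\lambda=\lambda^+$ in Fact C, with
$$\theta=\tfrac35(1-\sigma),\qquad Q=x^\theta,\qquad z=Q^{1/3}.$$
These weights are regular and supported on $d\le Q$. We have $w\ge R$, and $w(n)=u(n)=1$ whenever $R(n)=1$.

Hence $u-R$ and $u-w$ vanish unless $y\le P^-(n)<x^\beta$. Their restrictions to $(x,2x]$ are bounded by $K$. They are also regular, since all conditions defining $R$ and $\lambda$ are monomial inequalities of the permitted kind.

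To check compatibility, let $N=x^\nu$ with $\eta\le\nu\le\beta<2/5$. Let $d=p_1\cdots p_k$, with $p_1>\dots>p_k$, lie in the support of $\lambda$. The numbers
$$t_i=\frac{\log p_i}{(1-\sigma)\log x}$$
satisfy the hypothesis of Lemma 2. It gives $d=d_1d_2d_3$ with
$$d_1\le x^{(1-\sigma)\nu},\qquad N^2d_2d_3^2\le x^{1-\sigma(1-2\nu)},\qquad N^2d_2^5d_3^2\le x^{2-\sigma(2-2\nu)}.$$
These bounds imply (4). Thus (7) holds for $u$, $u-R$ and $u-w$. By subtraction, it holds for $f=R$ and for $f=w$.

**Part 2.** Buchstab's asymptotic formula gives
$$\sum_{n\sim x}R(n)=(r+o(1))\frac x{\log x},\qquad r=1+\log\frac{1-\beta}\beta.$$
The two terms of $r$ count primes and products of two primes.

Take $\eta$ small enough that $\kappa\le1$, and put $W=VL\log x$. From $w\ge R$, (6) and Fact C,
$$r-O(\kappa)\le W\le\frac2\theta+o(1). \tag{9}$$
The product $(w-R)(n)\cdot(w-R)(n+2)$ is nonnegative, so
$$R(n)R(n+2)\ge R(n)w(n+2)+w(n)R(n+2)-w(n)w(n+2). \tag{10}$$
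Sum over $n\sim x$. The second sum on the right equals $\sum_{n\sim x}R(n)w(n-2)+O(K)$. Part 1 and (6) therefore evaluate all three sums, giving
$$\frac{\log^2x}{\mathfrak Sx}\sum_{n\sim x}R(n)R(n+2)\ge2rW-W^2-O(\kappa).$$
By (9),
$$2rW-W^2=r^2-(W-r)^2\ge r^2-\Big(\frac2\theta-r\Big)^2-O(\kappa).$$
The count on the left does not depend on $\eta$ or $\sigma$. Let $x\to\infty$, then $\eta\to0$, and then $\sigma\to0$. The lower limit of the normalized count is at least
$$r^2-\Big(\frac{10}3-r\Big)^2=\frac{20}3\Big(r-\frac53\Big)=C(\beta).$$

For the statement about $D$, apply this result with $\beta'\in(\beta,\beta_0)$. By (2), the integers counted satisfy $D(n)\le6x^{-\beta'}<n^{-\beta}$. Now let $\beta'\to\beta$. ∎

## 2.6 Small Scores of Negative Instances

Theorem 1 does not specify the labels of its pairs. To force a negative label, we prescribe a prime factor of $n$ near $x^{3/8}$. At this size, Fact A gives the full level $x^{5/8}$ with only two factors of the modulus, so the lower-bound sieve applies directly.

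**Theorem 2.** Let $\beta<5/16$. For large $x$, there are $\gg_\beta x/\log^2x$ integers $n\sim x$ that are products of two primes and satisfy $D(n)<n^{-\beta}$.

**Proof of Theorem 2.** Choose $\beta'$ with $\max(\beta,1/4)<\beta'<5/16$. Choose $\sigma$ so small that $\theta=5/8-3\sigma>2\beta'$. Take $\lambda=\lambda^-$ in Fact C, with $Q=x^\theta$ and $z=x^{\beta'}$, so that $2<v<3$.

Let $f$ be the indicator of the integers $n\sim x$ with
$$x^{3/8-2\sigma}\le P^-(n)<x^{3/8-\sigma}.$$
This function is regular. Since $3/8-2\sigma>1/3$, each such $n$ is a product of two primes. The prime number theorem gives $\sum f(n)=(c_\sigma+o(1))x/\log x$ for some $c_\sigma>0$.

If $d=p_1\cdots p_k$ is in the support of $\lambda$, then $p_1\cdots p_{j-1}p_j^2\le Q$ for every $j$. For $j=1$ this follows from $z^2\le Q$. For other $j$ it follows from the defining condition at $j$ or $j-1$.

Lemma 1 therefore gives $d=d_1d_2$ with $d_1\le x^{3/8-3\sigma}$ and $d_2\le x^{1/4}$. For $N=P^-(n)$ with $f(n)\ne0$, we have
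$$d_1\le Nx^{-\sigma},\qquad N^2d_2\le x^{1-2\sigma},\qquad N^2d_2^5\le x^{2-2\sigma}.$$
Thus (4) holds with $d_3=1$, and $f$ is compatible with $\lambda$.

Here $w$ is at most the indicator of $P^-\ge z$. Lemma 4 and Fact C give
$$\sum_{P^-(n+2)\ge z}f(n)\ge\Big(\frac{2\mathfrak Sc_\sigma\log(v-1)}\theta-O(\kappa)\Big)\frac x{\log^2x}.$$
The coefficient is positive for small $\eta$. By (2), every integer counted has $D(n)\le6x^{-\beta'}<n^{-\beta}$. ∎

# 3 Results

**Threshold classifiers.** By [3, Theorem 2], a tied-weight SiameseGIN with negative slope accepts $n$ when $D(n)$ lies below a threshold $T$. Let $H(T)$ be the least negative $n$ with $D(n)<T$, that is, its first false positive.

**Corollary 1.** Fix $\varepsilon>0$.

1. For all sufficiently small $T>0$,
$$T^{-2}-2<H(T)\le T^{-16/5-\varepsilon}.$$
2. Either there are infinitely many twin primes, or $H(T)\le T^{-2.948}$ for all sufficiently small $T>0$.
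3. If $(p,p+2)$ is a sufficiently large twin-prime pair, then some negative $n\in[p,p^{16/5+\varepsilon}]$ has $\rho(n)<\rho(p)$ and $\rho(n+2)<\rho(p+2)$.

**Proof.** The lower bound in statement 1 is inequality (1). For the upper bound, apply Theorem 2 with $2x=T^{-16/5-\varepsilon}$ and $\beta$ close enough to $5/16$ that $x^{-\beta}<T$.

For statement 2, note that $1/\beta_0=2.9477\ldots<2.948$. Theorem 1, with $2x=T^{-2.948}$ and $\beta$ close to $\beta_0$, gives some $n\sim x$ with $D(n)<T$. If there are only finitely many twin primes, this $n$ is negative once $T$ is small.

For statement 3, take $n=H(T)$ with $T=1/(p+2)$, and use statement 1 with $\varepsilon/2$. ∎

Statement 3 shows that no decision score decreasing in both features can separate the two classes on that interval. This includes the logistic regression trained in [3], whose weights are negative but unequal.

**Comparison of exponents.** Table 1 places the theorems beside the earlier results.

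**Table 1.** For every $\beta$ below the listed exponent, $P^-(n(n+2))>n^\beta$ holds infinitely often.

| Source | Exponent | Further information |
|---|---|---|
| Goldston–Graham–Pintz–Yıldırım [4] | $1/10$ | Both members have at most two prime factors |
| Friedlander–Iwaniec [5] | $3/11=0.2727\ldots$ | One is prime; the other has at most two prime factors |
| Linear sieve with [6] | $2/7=0.2857\ldots$ | One is prime |
| Theorem 2 | $5/16=0.3125$ | $n$ has exactly two prime factors |
| Theorem 1 | $0.3392\ldots$ | Both members have at most two prime factors |

# 4 Discussion

Inequality (10) is a pigeonhole principle. Give each $n$ the weight $w(n)w(n+2)$. Under these weights, each of the events $R(n)=1$ and $R(n+2)=1$ has probability about $r/W$, which is at least about $r\theta/2$. The two events must meet once $r\theta>1$.

At $\beta=1/3$, this condition requires
$$\theta>\frac1{1+\log2}=0.5906\ldots$$
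The earlier linear-sieve levels $4/7$ and $7/12$ fall short, while $3/5$ suffices. Beyond the cube root, a small score by itself forces both members of a large pair to have at most two prime factors.

# 5 Limitations

The theorems do not determine the optimal exponents in Problem 1. Those are expected to be $1$ and $1/2$. The latter would follow if $q^2-2$ were prime for infinitely many primes $q$. Theorem 1 does not guarantee that either member is prime, so it does not supersede Chen-type theorems. All results are asymptotic and give no numerical bound for the particular thresholds trained in [3].

# 6 Future work

The next target is to pass the cube root with negative instances alone. This would give $H(T)\le T^{-3}$ unconditionally for small $T$. The proof of Theorem 2 would need a level beyond $x^{2/3}$ to do so.

# 7 Conclusions

The score computed from pairs of modular-inverse graphs falls below $n^{-0.339}$ for $\gg x/\log^2x$ integers in every large interval $(x,2x]$. Non-twin pairs attain every exponent below $5/16$. The separation established in [3] on ranges of quadratic length therefore cannot extend to ranges $[p,p^{16/5+\varepsilon}]$ that begin at a large twin prime.
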